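# Deciding When Output-Distinct Threshold Programs Can Be Repaired for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Algorithms for differential privacy (DP) are easy to get wrong, as the many incorrect variants of the Sparse Vector Technique (SVT) show [9]. For programs in the style of SVT, which compare a stream of noisy query values with stored noisy thresholds, such mistakes can be found automatically. Chadha, Sistla, and Viswanathan [3] decide privacy in linear time for DiPA, an automaton model with one threshold variable. With Bhusal [4], they treat several variables under conjunctive guards. Farzan, Li, Nikolov, and Nittoor [6] recast the single variable result in terms of **shift couplings** and allow more general guards. They report that couplings remain complete for two variables, and conjecture this for any number. These completeness results concern **output-distinct** programs, whose outputs reveal the transitions taken.

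We ask what can be done once a program has been rejected: **is there a private threshold program that computes the same thing?** We call such a program a **repair**. It may have different states, variables, guards, and noise. We require only that the two programs agree when the noise is switched off.

Two single variable programs illustrate the question.

- ALTERNATE stores the first query and runs while later queries fall alternately below and above it.
- INCREASE runs while each query exceeds the previous one.

Neither is private. Each reveals only a stopping time, which SVT can compute privately if it is given *differences* of queries. Yet we show that ALTERNATE has a repair with two variables, while INCREASE has no repair with any number of variables.

We answer the question under pure DP for every output-distinct program, with any number $k$ of variables and arbitrary Boolean guards. Either the program has a repair with $2k$ variables, certified by a shift coupling, or every threshold program that computes the same thing has privacy loss $\Omega(n)$ on streams of length $n$. The lower bound also covers competitors that hide their transitions or use non-Laplace noise. Which case holds is decidable in polynomial space, and in linear time for $k=1$. Thus shift couplings are **complete for repair** of output-distinct programs. This neither uses nor settles the conjecture of [6], which concerns the privacy of a given program.

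The closest work on making programs private is the synthesizers KOLAHAL [10] and DPGen [11]. They accept richer languages and search for noise placements and scales within a sketch. A failed search does not show that no private implementation exists. Likewise, the counterexamples of [3, 4, 6] refute one given program, whereas ours must refute every implementation of a behavior.

Several of our ingredients are known. Choosing one shift per output comes from the analysis of SVT [1, 5], and two thresholds moving in opposite directions appear in BetweenThresholds [2]. We also use order information about variables as in [4], the growth dichotomy for regular languages [7], and packing arguments [8]. What is new is the criterion for repairability, the general construction, and a Markov chain argument that rules out repairs where packing cannot.

## 2 Our Model and Results

We use the following form of the model in [6]. A **program** has finitely many states, $k$ real variables, and a finite output alphabet. At step $t$ it reads $a_t\in\mathbb R$. For each variable $x$, it draws a **sample** $s_{t,x}$ by adding independent Laplace noise to $a_t$, with parameters depending on the state and on $x$.

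The state and the bits $[s_{t,x}<x]$ select a **transition** through arbitrary Boolean guards. The transition gives the next state, an output symbol, and a set of variables $x$ to be assigned $s_{t,x}$. Some symbols are **disclosing**, meaning that a sample of $a_t$, possibly a fresh one, is released with them. The first step makes no comparisons and assigns every variable. Halting is represented by a sink state.

A variable last assigned at step $i$ **holds position** $i$. The sequence of output symbols is the **trace**. A program is **output-distinct** if different transitions from the same state have different symbols.

Inputs $a,a'\in\mathbb R^n$ are neighbors if $\|a-a'\|_\infty\le1$. The **loss** $\varepsilon_n(P)$ is the least $\varepsilon$ for which $P$ is $\varepsilon$-DP on inputs of length $n$. It is nondecreasing in $n$, and $P$ is **private** if it is bounded. For an integer $D\ge\|a-b\|_\infty$, group privacy gives
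$$\Pr[P(a)\in E]\le e^{D\varepsilon_n(P)}\Pr[P(b)\in E].\tag{1}$$

An input is **generic** if its entries are distinct and nonzero. For generic $a$, let $f_P(a)$ be the trace of the **noiseless run**, in which all noise is zero. The **margin** of $a$ is the least gap between two values compared in that run. A **repair** of $P$ is a private program $P'$ with $f_{P'}=f_P$.

This is a weak accuracy requirement. On input $\lambda a$, the trace of $P'$ equals $f_{P'}(a)$ with probability tending to one as $\lambda\to\infty$. So any program that reproduces $f_P$ with constant probability at all large margins must meet it.

Our criterion is stated on the **order graph** $G$ of $P$. A vertex is a state together with an ordering, with ties, of the stored values. We keep the vertices reachable by noiseless runs on generic inputs. An edge places the next input in one of the open intervals determined by the stored values, and is labeled by the resulting transition. Any generic input that reaches a vertex can be extended to follow any walk from it.

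Given a set $A$ of variables, the values in $A$ cut the line into open **cells**. At a given step, the **loose** positions are the current position and the stored positions not held by a variable in $A$. An edge is **$A$-stable** if its transition is unchanged whenever the loose positions are given new distinct values within their own cells. Enlarging $A$ preserves stability. The **anchors** of a strongly connected component of $G$ are the variables that no edge inside it assigns.

We call $P$ **anchored** if $G$ has none of the following.

1. A **disclosing cycle**: an edge inside a component with a disclosing symbol.
2. A **drifting edge**: an edge inside a component that is not stable for the anchors of that component.
3. A **branching**: two closed walks at the same vertex with equal length and different traces.

We state couplings for programs whose noise values all have density $\frac d2e^{-d|z|}$, and we allow the trace to be annotated with extra marks. A **shift coupling of cost $\varepsilon$** gives, for each marked trace $y$ and pair of neighbors $a,a'$, one vector $\gamma$ with $d\|\gamma\|_1\le\varepsilon$. Whenever noise $z$ produces $y$ on $a$, noise $z+\gamma$ must produce $y$ and the same released values on $a'$. Comparing densities and summing over $y$ shows that the program is $\varepsilon$-DP. This definition is semantic, and does not refer to the constraint system of [6].

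**Theorem 2.1.** *Let $P$ be an anchored output-distinct program with $k$ variables. For every $\varepsilon>0$, it has a repair with $2k$ variables and a shift coupling of cost $\varepsilon$. On generic inputs of length $n$ with margin at least $c_P\ln(2kn/\beta)/\varepsilon$, the repair produces the trace $f_P(a)$ with probability at least $1-\beta$. The constant $c_P$ depends only on $P$.*

The repair may have many more states than $P$, and need not be output-distinct.

We prove the converse against a larger class. An **extended program** draws a fixed finite number of noise values at each step. Their joint law is arbitrary and depends on the state, and different steps draw independently. It may compare any sample of the current input with any variable. It may assign to a variable any sample, or noise alone, which models a public threshold. It need not be output-distinct.

We also allow postprocessing. We say that $P'$ **determines** $P$ if, in noiseless runs on generic inputs, $f_P(a)$ is a function of $f_{P'}(a)$ and $P'$ releases a sample at every step at which $P$ does.

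**Theorem 2.2.** *If $P$ is output-distinct and not anchored, then every extended program $P'$ that determines $P$ has $\varepsilon_n(P')=\Omega(n)$. The constant depends on $P$ and $P'$.*

**Corollary 2.3.** *For an output-distinct program $P$ with $k$ variables, the following are equivalent:*

- *$P$ is anchored;*
- *$P$ has a repair;*
- *$P$ has a $2k$-variable repair with a shift coupling;*
- *some extended program with loss $o(n)$ determines $P$.*

*They can be decided in polynomial space, in polynomial time for each fixed $k$, and in linear time for $k=1$.*

With one variable, a drifting edge amounts to a closed walk in the control flow graph that contains both an assignment and a nontrivial guard. This is a **leaking cycle** in the terminology of [3]. Here we can also tell whether the obstacle lies in the model or in the task.

**Theorem 2.4.** *Let $P$ be an output-distinct single variable program with no disclosing symbols.*

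1. *If $P$ has no branching and no leaking cycle, it has an output-distinct two variable repair on the same control flow graph. For ALTERNATE, no single variable repair exists.*
2. *If $P$ has a leaking cycle but no branching, it has no repair. However, an online $\varepsilon$-DP algorithm outside the model computes $f_P$ with probability $1-\beta$ at margin $O_P(\log(2n/\beta)/\varepsilon)$.*
3. *If $P$ has a branching, any $\varepsilon$-DP algorithm that computes $f_P$ with probability $2/3$ on all generic length-$n$ inputs of margin at least $\alpha>0$ has $\varepsilon(\alpha+1)=\Omega_P(n)$.*

We leave open the repair problem for programs that are not output-distinct, and whether $2k$ variables are ever necessary when $k\ge2$.

## 3 Constructing Repairs

Fix an anchored output-distinct program $P$. The repair keeps an upper and a lower copy of each variable. It justifies all but boundedly many steps using comparisons with anchors alone, and a single shift of the anchors pays for all of those steps.

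Let $T$ be the automaton obtained from $G$ by the subset construction on output symbols, keeping the reachable nonempty sets. Its walks spell the possible noiseless traces after the first step. By output distinction, a state of $T$ determines the state of $P$ and which variables hold the same position. An edge of $T$ determines a transition of $P$. We write $|G|$ and $|T|$ for the numbers of vertices.

**Lemma 3.1.** *Each component of $T$ that contains an edge is a simple cycle with no disclosing symbol.*

*Proof.* Two walks of equal length with the same endpoints inside a component of $G$ have the same trace. Otherwise, appending a common return walk would give a branching. So the trace of a length-$n$ walk from the initial vertex is determined by its last vertex and by the identities and times of its at most $|G|$ edges between components. There are therefore polynomially many traces.

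If a state of $T$ had two outgoing edges inside its component, they would begin closed walks $w_0,w_1$. Then $\{w_0w_1,w_1w_0\}^m$ would give $2^m$ traces of length $O(m)$, a contradiction. Finally, a trace has a bounded number of disclosing symbols, so none lies on a cycle of $T$. ∎

For a cycle $C$ of $T$, let $A_C$ be the set of variables not assigned on $C$. A step starting on $C$ is **late** if the preceding $|C|$ steps followed $C$. At a late step, we take loose positions with respect to $A_C$. Each of them is read when the variables of $A_C$ already hold their present contents.

A **pattern** specifies, for every loose position $i$ and every $x\in A_C$, whether $a_i$ is below or above $x$. It is **safe** at a state of $C$ if $P$ takes the next transition of $C$ under every assignment of distinct values to the stored and current positions that has this pattern.

**Lemma 3.2.** *Suppose a late step of a noiseless run follows $C$ along an $A_C$-stable edge of $G$. Then its pattern is safe.*

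*Proof.* Take any assignment with the same pattern. If two loose positions lie on opposite sides of some $x\in A_C$, they are ordered as in the actual run. Otherwise they lie in the same cell of the actual run. We can therefore move the actual loose values within their cells until they are ordered as in the assignment. Every comparison of the step then agrees with the assignment, and stability applies. ∎

**The program $P^*$.** Put $K=1+2|T|+|T||G|$. For each variable $x$ of $P$, the program $P^*$ has variables $x^+$ and $x^-$, both assigned whenever $x$ is. All noise has density $\frac d2e^{-d|z|}$, and every release uses a fresh sample. At step $t$ it obtains the bits
$$\mathrm{lt}_t(x)=[s_{t,x^+}<x^+],\qquad \mathrm{ge}_t(x)=[s_{t,x^-}\ge x^-].$$
Its finite control stores the current state of $T$, a counter for recognizing late steps, a counter up to $K$, and the bits obtained when each stored position was read.

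At a late step, a pattern is **supported** if $\mathrm{lt}_i(x)=1$ wherever it says that $a_i$ is below $x$, and $\mathrm{ge}_i(x)=1$ wherever it says above. Steps are of two kinds.

- A step is **free** if it is late and some supported pattern is safe. Then $P^*$ follows the cycle.
- Every other step, including the first, is **paid**. Then $P^*$ takes the transition that $P$ selects on the bits $\mathrm{lt}_t(x)$.

If a paid step would leave the set of noiseless traces, or would be the $(K+1)$-st paid step, then $P^*$ instead outputs a failure symbol and enters a sink. Steps in that sink consult nothing and are not counted.

**Lemma 3.3.** $f_{P^*}=f_P$.

*Proof.* Without noise, only the true pattern is supported. Both kinds of step therefore agree with $P$, and it remains to show that at most $K$ steps are paid.

Apart from the first step, at most $|T|$ steps are not late, and at most $|T|$ steps leave a cycle. By Lemma 3.2, every other paid step follows a cycle $C$ along an edge of $G$ that is not $A_C$-stable.

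Suppose two such steps start from the same state of $T$ and the same vertex of $G$. The run between them is a closed walk in $G$ that begins with the unstable edge and goes around $C$. The anchors of its component are then contained in $A_C$, so the edge is drifting, a contradiction. Hence there are at most $|T||G|$ such steps. ∎

**Lemma 3.4.** *$P^*$ has a shift coupling of cost $(4k+1)(k+1)(K+1)d$.*

*Proof.* Mark each step as free or paid, and fix a marked trace $y$ and neighbors $a,a'$. The marked trace determines which positions are stored at each step. Let $Z$ be the set of positions that are current or stored at some paid step, including a failing one. Then $|Z|\le(k+1)(K+1)$.

For $i\in Z$, shift the noise so that the samples on $a'$ satisfy
$$s'_{i,x^+}=s_{i,x^+}+1,\qquad s'_{i,x^-}=s_{i,x^-}-1,$$
and so that any released sample is unchanged. This changes $2k$ noise values by at most $2$ each, and one by at most $1$. For $i\notin Z$, leave the noise unchanged, so the samples move by $a'_i-a_i\in[-1,1]$. The cost is as claimed.

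Suppose the run on $a$ produces $y$. We show by induction on the step that the shifted run on $a'$ does too.

At a paid step, the bits consulted are the current bits and, if the step is late, the bits comparing loose positions with $A_C$. Each compares two samples of the same sign from positions in $Z$. These bits are unchanged, so the step is again paid and has the same outcome.

At a free step on $C$, every position held in $A_C$ lies in $Z$. This is because the first step starting on $C$ was paid, and $A_C$ has not been assigned since. So for $x\in A_C$, the variable $x^+$ moves by $+1$ and $x^-$ moves by $-1$, while every sample moves by an amount in $[-1,1]$. No consulted bit changes from $1$ to $0$. The safe pattern stays supported, and the step is again free.

By Lemma 3.1, releases occur only at paid steps, so the released values agree. ∎

*Proof of Theorem 2.1.* Take $d=\varepsilon/((4k+1)(k+1)(K+1))$ and apply Lemmas 3.3 and 3.4. At margin $\alpha$, the run follows the noiseless run if all $2kn$ comparison noises have magnitude below $\alpha/2$. This fails with probability at most $2kne^{-d\alpha/2}$. ∎

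## 4 Programs With No Repair

We now prove Theorem 2.2, treating the three obstructions in turn. Fix $P$ and $P'$, and write $\varepsilon_n=\varepsilon_n(P')$.

We regard a variable of $P'$ that contains noise alone as holding a dummy position of value $0$. The noiseless run of $P'$ then depends only on the order of $0,a_1,\dots,a_n$.

Draw in advance the noise for every step and every state, and let $N_t$ be the largest magnitude drawn for step $t$. The $N_t$ are independent and identically distributed. For every $\eta>0$ there is thus a positive integer $D=D(\eta)$ with
$$\Pr[N_t\ge D/2]\le\eta.\tag{2}$$
Since $\varepsilon_n$ is nondecreasing, it suffices to prove each bound along an arithmetic progression of lengths.

### 4.1 Disclosing cycles

Repeating the cycle gives a generic input $a$ on which $P$, and hence $P'$, makes $m=\Omega(n)$ releases. Take $\eta=1/4$. As $\lambda\to\infty$, the runs of $P'$ on $\lambda a$ and on $\lambda a+(D,\dots,D)$ follow its noiseless run on $a$ with probability tending to one.

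Consider the event that each of these $m$ releases is within distance less than $D/2$ of the corresponding $\lambda a_t$. In the limit, it has probability at least $(3/4)^m$ on the first input and at most $(1/4)^m$ on the second. By (1), $D\varepsilon_n\ge m\ln3$.

### 4.2 Drifting edges

Packing does not suffice here, since INCREASE has only $n$ traces of length $n$. We instead build inputs on which $P'$ can remember nothing useful about its old noise. We begin by finding a decisive comparison that can be repeated.

**Lemma 4.1.** *If $G$ has a drifting edge, there are a generic input $uB$ and positions $i<j$ in its suffix $B$ such that:*

1. *$u$ and $uB$ lead to the same vertex of $G$, and neither $i$ nor $j$ is stored after $uB$;*
2. *no entry of $uB$ lies between $a_i$ and $a_j$, and exchanging these two values changes $f_P$.*

*Proof.* Let $w$ be a closed walk that contains the drifting edge and assigns every non-anchor of its component. Let $\ell=|w|$. Choose $u$ leading to the start of $w$, and $B$ following $w$ five times. Every $\ell$ consecutive steps of $B$ overwrite all non-anchors. Let $t$ be a step of the third round that uses the drifting edge. Its loose positions lie in $[t-\ell,t]$.

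Choose new loose values that witness instability and differ from all present entries. Move the loose values to them continuously, one at a time, within their cells. The final input has a different trace: if the first $t-1$ symbols are unchanged, the same positions are stored at step $t$, and that step changes. So there is a first crossing of two values that changes the trace. Stop just before it, and call the two positions $i<j$. This gives item 2.

One of $i,j$ is loose at step $t$, and neither is held by an anchor. Since exchanging them matters, $i$ is stored at step $j$. Hence $j-i\le\ell$, and both lie in $[t-2\ell,t+\ell]$, inside the first four rounds. The fifth round overwrites them and every moved position, which gives item 1. ∎

Let $X$ and $X'$ be the tuples that $P$ stores after $u$ and after $uB$. They are ordered alike, so some increasing bijection $\varphi:\mathbb R\to\mathbb R$ maps $X$ to $X'$. Consider the sequence
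$$uB_1B_2\cdots,\qquad B_r=\varphi^{r-1}(B),$$
where $u$ and the dummy position form block $0$.

Call the copies of $i$ and $j$ in each $B_r$ **twins**, and give the second twin the value of the first. Order all positions by value, breaking ties between different blocks by block number. Only twins remain tied. A twin pair can be **kept**, meaning ordered as in $B$, or **flipped**.

If the first $r-1$ pairs are kept, then by induction $P$ enters block $r$ in its state after $u$, storing $\varphi^{r-1}(X)$ and no twin. By Lemma 4.1, its comparisons in that block come out as on $B$, with $a_i$ and $a_j$ exchanged if pair $r$ is flipped. So flipping pair $r$ changes the trace of $P$ in block $r$.

Let $y$ be the infinite noiseless trace of $P'$ when all pairs are kept. Let $E_m$ be the event that the trace agrees with $y$ through block $m$ and differs from it in block $m+1$. Since $P'$ determines $P$ on inputs ending with that block,
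$$\text{keeping pairs }1,\dots,m\text{ and flipping pair }m+1\text{ gives a noiseless trace in }E_m.\tag{3}$$

Let $n=|u|+(m+1)|B|$. Choose $v\in\mathbb R^n$ realizing our order, with twins equal and the dummy position at $0$. For a vector $\theta$ supported on the second twins, let $\Pr_\theta$ be the limit as $\lambda\to\infty$ of the law of the transitions of $P'$ on $\lambda v+\theta$. For fixed noise and large $\lambda$, a comparison between twins is decided by the noise and $\theta$, and every other comparison is decided by the order. So the limit exists and does not depend on the choice of $v$.

**Lemma 4.2.** *There are constants $C_0$ and $0<\rho<1$ such that $\Pr_0[E_m]\le C_0\rho^m$ for all $m$.*

*Proof.* Comparing positions in blocks $r<r'$ amounts to comparing some $b$ with some $\varphi^s(b')$. Here $b,b'$ come from a fixed finite set, and $s=r'-r$, or $s=r'-1$ when $r=0$. Since $\varphi$ is increasing, each sequence $(\varphi^s(b'))_s$ is monotone. Each such comparison is therefore constant once $r'-r$ exceeds some $s_0$.

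At the end of block $r$, summarize a run of $P'$ by its state, by $\min(r,s_0)$, and by the following data for each variable:

- whether the position it holds is in block $0$, and that position's index within its block;
- the age of that position in blocks, capped at $s_0$.

There are finitely many summaries. A summary determines every comparison between the present contents of the variables and the inputs of the next block. Old noise plays no role, because twins lie in the same block.

Under $\Pr_0$, the summary of the noisy run, paired with that of the noiseless run in which all pairs are kept, is thus a finite time-homogeneous Markov chain. Kill the chain when the two traces first differ. Then $E_m$ is the event that it is killed in block $m+1$.

Let $L$ be the number of states of the chain. For some $0<c<1$, from any state where killing is still possible, it occurs within $L$ blocks with probability at least $c$. The event $E_m$ requires surviving $m$ blocks in such states. Hence $\Pr_0[E_m]\le(1-c)^{\lfloor m/L\rfloor}$. ∎

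Choose $\eta$ with $(1-\eta)^2>\rho$, and take $D$ from (2). Let $\theta$ be $\pm D$ on the second twins, with signs that keep the first $m$ pairs and flip the last. If $N_t<D/2$ at all $2(m+1)$ twin steps, the limiting run is the noiseless run in (3). Passing (1) to the limit gives
$$(1-\eta)^{2(m+1)}\le\Pr\nolimits_\theta[E_m]\le e^{D\varepsilon_n}\Pr\nolimits_0[E_m]\le e^{D\varepsilon_n}C_0\rho^m.$$
Therefore $\varepsilon_n=\Omega(n)$.

### 4.3 Branchings

We may now assume that $G$ has no drifting edge. We use packing, with one precaution. A long input of bounded diameter contains nearly equal entries, and $P'$ might detect these and give up. We arrange that it never compares them.

Let $w_0,w_1$ be closed walks of length $\ell$ at one vertex with different traces, and let the generic input $u$ lead to that vertex. Choose $\eta$ with $(1-\eta)^\ell\ge2/3$, and take $D$ from (2).

Suppose $P'$ has $k'$ variables. In each cell determined by the anchors of the component, choose $k'+1$ points, called **levels**, distinct from $0$ and from the entries of $u$. Rescale so that the levels, the entries of $u$, and $0$ are pairwise at least $D$ apart. They lie in an interval of some integer length $R$.

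For $z\in\{0,1\}^m$, extend $u$ to an input $a^z$ of length $n=|u|+m\ell$ as follows. At each step, take the cell prescribed by the next edge of $w_{z_1}\cdots w_{z_m}$. Use a level in that cell which no variable of $P'$ currently stores in its noiseless run. Every comparison that $P'$ makes then has gap at least $D$, so a small generic perturbation of $a^z$ leaves its noiseless run unchanged.

On the perturbed input, $P$ takes the transitions of $w_{z_1}\cdots w_{z_m}$. To see this, compare it with a generic extension of $u$ that follows this walk. Inductively the two runs store the same positions, and their loose values lie in the same cells. By stability they take the same next transition.

Since $P'$ determines $P$, its noiseless traces on the $2^m$ inputs $a^z$ are distinct. Each occurs on its own input with probability at least $(1-\eta)^n$. All these inputs are within distance $R$ of $a^{0\cdots0}$, so (1) gives
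$$1\ge2^m(1-\eta)^ne^{-R\varepsilon_n}\ge(4/3)^m(1-\eta)^{|u|}e^{-R\varepsilon_n}.$$
Thus $\varepsilon_n=\Omega(n)$, which completes the proof of Theorem 2.2. ∎

## 5 Decision Procedures and Single Variable Programs

*Proof of Corollary 2.3.* The equivalences follow from Theorems 2.1 and 2.2.

If $Q$ is the state set of $P$, then $G$ has at most $|Q|k^k$ vertices, each described in polynomial space. Components and anchors are determined by reachability queries in $G$. Stability is checked by enumerating orders of at most $k+1$ values. A branching is found by reachability in $G\times G$, with one bit recording whether the traces have differed. All of this takes polynomial space, and polynomial time for fixed $k$.

For $k=1$, the graph $G$ is the reachable control flow graph, with two parallel edges for each unguarded transition. A branching exists exactly when some state has two different transitions inside its component. Indeed, if these begin closed walks $w_0,w_1$, then $w_0w_1$ and $w_1w_0$ form a branching. If no state has two, the trace of a closed walk is determined by its start and length.

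If the variable is an anchor, every edge is stable. If it is not, an edge is stable exactly when its transition is unguarded. So all three obstructions can be read off the components in linear time. ∎

*Proof of Theorem 2.4.* **Part 1.** Every component with an edge is a simple cycle. Replace $x$ by $x^+$ and $x^-$, assigned together, with the noise of Section 3. A state tests $x^-$ if its cycle transition requires the sample to be at least $x$. Every other comparing state tests $x^+$.

Given a trace, let $Z$ contain the positions that are current or stored at steps not following a cycle, together with the position stored at the end. Then $|Z|=O(|Q|)$. Apply the shift of Lemma 3.4. Comparisons off cycles are unchanged. A cycle with a nontrivial guard has no assignment, so the position stored during it lies in $Z$, and the shift preserves its guards. This is a shift coupling of cost $O(|Q|d)$.

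Now let $P'$ be a single variable program with the noiseless behavior of ALTERNATE. While its comparisons alternate, it cannot overwrite $a_1$. If it did, it could not distinguish a next input just below $a_1$ from one just above. So it produces the non-halting trace exactly when its noisy comparisons with its copy of $a_1$ alternate.

On the zero input of length $2m+1$, condition on the stored value $\xi$. Each pair of steps succeeds with probability $F(\xi)(1-F'(\xi))$, where $F,F'$ come from a finite set of Laplace distribution functions. This product is continuous, is below $1$, and vanishes at $\pm\infty$, so it is at most some $\rho<1$. The trace thus has probability at most $\rho^m$. On $(0,-D,D,-D,D,\dots)$ it has probability at least $(1-\eta)^{2m+1}$, by (2). Taking $(1-\eta)^2>\rho$ and applying (1) shows that $P'$ is not private.

**Part 2.** Theorem 2.2 rules out a repair. For the algorithm we use AboveThreshold [5, Theorems 3.23 and 3.24]. It answers adaptively chosen queries of sensitivity one until its first answer of "above", and it is $\varepsilon'$-DP. If there are at most $n$ queries, each farther than $8\ln(2n/\beta')/\varepsilon'$ from the threshold, all answers are correct with probability at least $1-\beta'$.

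Simulate $P$, starting a new instance with threshold $0$, $\varepsilon'=\varepsilon/|Q|$, and $\beta'=\beta/|Q|$ in each component. To compare $a_t$ with the stored position $i$, ask the query $\pm(a_t-a_i)/2$, with the sign chosen so that "above" leaves the component. This is possible because there is no branching. Earlier answers determine $i$, so the query has sensitivity one. Composition and a union bound over at most $|Q|$ instances give the claim.

**Part 3.** Let $w_0,w_1$ be closed walks from a reachable state that begin with different transitions, and let $\ell=|w_0|+|w_1|$. Consider the $2^m$ paths that reach this state along a fixed path and then follow $m$ blocks, each equal to $w_0w_1$ or $w_1w_0$. Pad them identically to length $n$, with $m=\Omega_P(n)$.

Realize each path by taking $a_1=0$ and setting every later input to the stored value plus or minus $2\alpha$, as its guard requires. Use plus for unguarded transitions. Both kinds of block move the stored value by the same amount, so all these inputs are within $4\ell\alpha$ of one another.

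Perturb each entry by less than $\alpha/2$ to make the inputs generic. They now have margin at least $\alpha$, distinct traces, and pairwise distances at most $(4\ell+1)\alpha$. Group privacy gives
$$1\ge\tfrac23\,2^m e^{-\varepsilon\lceil(4\ell+1)\alpha\rceil},$$
so $\varepsilon(\alpha+1)=\Omega_P(n)$. ∎

## References

[1] Gilles Barthe, Marco Gaboardi, Benjamin Grégoire, Justin Hsu, and Pierre-Yves Strub. Proving Differential Privacy via Probabilistic Couplings. In *LICS*, 2016.

[2] Mark Bun, Thomas Steinke, and Jonathan Ullman. Make Up Your Mind: The Price of Online Queries in Differential Privacy. In *SODA*, 2017.

[3] Rohit Chadha, A. Prasad Sistla, and Mahesh Viswanathan. On Linear Time Decidability of Differential Privacy for Programs with Unbounded Inputs. In *LICS*, 2021.

[4] Rohit Chadha, A. Prasad Sistla, Mahesh Viswanathan, and Bishnu Bhusal. Deciding Differential Privacy of Online Algorithms with Multiple Variables. In *CCS*, 2023.

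[5] Cynthia Dwork and Aaron Roth. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[6] Azadeh Farzan, Sky Li, Aleksandar Nikolov, and Vishnu Nittoor. Efficient Decision Procedures for Differential Privacy via Probabilistic Couplings. In *Theory and Practice of Differential Privacy*, 2024.

[7] Paweł Gawrychowski, Dalia Krieger, Narad Rampersad, and Jeffrey Shallit. Finding the Growth Rate of a Regular or Context-Free Language in Polynomial Time. *International Journal of Foundations of Computer Science*, 21(4), 2010.

[8] Moritz Hardt and Kunal Talwar. On the Geometry of Differential Privacy. In *STOC*, 2010.

[9] Min Lyu, Dong Su, and Ninghui Li. Understanding the Sparse Vector Technique for Differential Privacy. *Proceedings of the VLDB Endowment*, 10(6), 2017.

[10] Subhajit Roy, Justin Hsu, and Aws Albarghouthi. Learning Differentially Private Mechanisms. In *IEEE Symposium on Security and Privacy*, 2021.

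[11] Yuxin Wang, Zeyu Ding, Yingtai Xiao, Daniel Kifer, and Danfeng Zhang. DPGen: Automated Program Synthesis for Differential Privacy. In *CCS*, 2021.
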